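# BN-CHORD: removing the noise floor and the depth factor of Batch Normalization in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch Normalization (BN) couples the clients of a Federated Learning (FL) system, because each gradient depends on statistics of the pooled data. FedTAN synchronizes these statistics layer by layer, which multiplies the number of communication rounds by the network depth. BN-SCAFFOLD avoids this cost, but the guarantee of Quintana et al. has a non-vanishing noise floor, restricts the Lipschitz constants of the statistics, and does not model the dependence between layers. In this work, we remove all three restrictions. We propose BN-CHORD, in which the server corrects the statistics of all layers at once with a rarely updated Jacobian. In the model of Quintana et al., BN-CHORD is minimax optimal up to an absolute constant, under arbitrary heterogeneity. For smooth deep networks, it reaches an $\epsilon$-stationary point with the same bound plus $\mathcal O(\epsilon^{-1}\log(1/\epsilon))$ rounds. The leading communication term is therefore $L\Delta/\epsilon^2$, where $L$ is the smoothness of the end-to-end loss and $\Delta$ the initial gap. It carries no depth factor and no layerwise constant.

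## 1 Introduction

In Federated Learning, clients train a common model through a server while keeping their data. Communication is usually the scarce resource, so algorithms are compared by the number of rounds they need. For a smooth loss that is an average over clients, the best possible number is well understood.

A Deep Neural Network (DNN) with Batch Normalization [9] does not have this form. Each BN layer uses the mean and variance of its input, and that input depends on the statistics of all earlier layers. When the data are heterogeneous, no client can compute these quantities alone, and they change at every model update.

In this work, we ask how many additional rounds this dependence costs. We quantify the cost of noisy statistics, and show that for smooth networks the sequential structure of the layers costs only a lower-order term.

### 1.1 Related work

**Federated Learning.** Consider $N$ clients, $E$ stochastic gradients per client and round, and $R$ rounds. Without BN, SCAFFOLD [11] attains a squared gradient norm of order $L\Delta/R+\sqrt{L\Delta\sigma^2/(NER)}$. Patel et al. [15] give variance-reduced rates and lower bounds for zero-respecting algorithms. Tovmasyan et al. [19] sharpen the analysis of SCAFFOLD for similar clients. These results need unbiased gradients, which local BN statistics do not provide.

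**Batch Normalization in Federated Learning.** Wang et al. [20] showed that both the statistics and the gradients with respect to them must be matched. Their FedTAN algorithm does so one layer at a time. Guerraoui et al. [8] recover the centralized running statistics. The closest work is that of Quintana et al. [16], whose Theorem 3.1 we improve. Every rate derived there contains the gradient variance as an additive constant.

**Compositional optimization.** Lian and Liu [13] formulated BN as a compositional problem. For multi-level compositions, $\mathcal O(\epsilon^{-4})$ samples suffice under bounded variance [10], and $\mathcal O(\epsilon^{-3})$ with Lipschitz samples [21]. In FL, Gao [7] obtains linear speedup. FedMSA [18] obtains $\mathcal O(\epsilon^{-2})$ rounds with Lipschitz samples and bounded Jacobian dissimilarity. In these works the exponents are independent of the number of levels, but the leading constants depend on it and on the layerwise Lipschitz constants.

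**Borrowed tools.** Treating a network as a triangular system, possibly solved by Newton's method, appears in [17, 4]. Reusing a Jacobian is the classical chord method [12]; see also [5]. We use the estimator and normalized steps of SPIDER [6], and the confidence boosting of [14]. Our lower bound combines the hard functions of [3, 1] with the splitting idea of [2].

### 1.2 Contributions

- We prove a convergence theorem with no noise floor, linear speedup in $NE$, no bound on heterogeneity, and no relation imposed between the Lipschitz constants (Theorem 3.1).
- The theorem covers the nested forward and backward statistics of a DNN. To our knowledge, it is the first guarantee for this problem whose leading communication term equals the BN-free one up to an absolute constant.
- We prove a lower bound for all randomized algorithms, including those with local steps (Theorem 3.2). It matches every term of the upper bound except a lower-order remainder, which is zero in the model of [16].

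## 2 Batch Normalization in Federated Learning

### 2.1 Batch Normalization

Let $w\in\mathbb R^d$ be the weights. We treat the means and variances of the BN layers as a free vector $u_1=(\mu_1,v_1,\mu_2,v_2,\dots)$. For a sample $z$, let $f(w,u_1;z)$ be the loss and $y_l(w,u_1;z)$ the input of the $l$-th BN layer. Set

$$h_1=\big(y_1,\,(y_1-\mu_1)^2,\,y_2,\,(y_2-\mu_2)^2,\dots\big).$$

The statistics $S(w)$ of the pooled data solve $u_1=\mathbb E\,h_1(w,u_1;z)$. The objective is $F(w)=\mathbb E f(w,S(w);z)$.

We introduce backward statistics $u_2$, of the same size as $u_1$, and define

$$h_2=\nabla_{u_1}\big(f+\langle u_2,h_1\rangle\big),\qquad g=\nabla_w\big(f+\langle u_2,h_1\rangle\big).$$

One forward and one backward pass give $h_1$, $h_2$ and $g$. Let $A_1=\partial_{u_1}\mathbb E h_1$ at $u_1=S(w)$. Then $\partial_wS=(I-A_1)^{-1}\partial_w\mathbb Eh_1$, and the equation $u_2=\mathbb Eh_2$ has the solution $u_2=(I-A_1^\top)^{-1}\nabla_{u_1}\mathbb Ef$. By the chain rule, $\nabla F(w)=\mathbb Eg$ at these values of $u_1$ and $u_2$.

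### 2.2 Federated Learning setting

From now on, $z$ is a mini-batch of any fixed size. Client $i$ draws it from $\mathcal D_i$ and has weight $P_i$, with $\sum_iP_i=1$.

**Definition 1.** A problem consists of a loss $F$ and maps $g(w,u;z)$ and $h(w,u;z)=(h_1,h_2)$, where $u=(u_1,u_2)\in\mathbb R^m$. The coordinates of $u$ form $D$ blocks, those of $u_1$ coming first. Each block of $h$ depends on $u$ only through earlier blocks. We set

$$G=\sum_iP_i\,\mathbb E_{z\sim\mathcal D_i}\,g,\qquad H=\sum_iP_i\,\mathbb E_{z\sim\mathcal D_i}\,h.$$

We denote by $U(w)$ the unique solution of $u=H(w,u)$, and require $\nabla F(w)=G(w,U(w))$. The problem is *flat* if $D=1$ and $u=u_1$, and *nested* otherwise.

A DNN is a nested problem with four blocks per BN layer, the blocks of $u_2$ being listed in reverse order.

In one *round*, the server sends a message, and each client makes at most $E$ calls and replies. A *call* draws a fresh mini-batch and evaluates $g$ and $h$ at one or two points. Points may depend on earlier calls, so local training is allowed. We write $\nu=\frac1E\sum_iP_i^2$, which equals $1/(NE)$ for uniform weights.

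### 2.3 The BN-SCAFFOLD algorithm

BN-SCAFFOLD [16] runs SCAFFOLD with the local batch statistics $s_i$ replaced by $s_i-k_i+k$, where $k_i$ and $k$ are control variates. Its analysis uses

$$S(w)=\sum_iP_iS_i(w),\qquad \nabla F(w)=\sum_iP_i\nabla_wF_i(w;S(w)).$$

This is the flat case of Definition 1.

The flat model omits the backward statistics, whose role was identified in [20]. For example, take the network $\alpha(\theta x-\mu)/\sqrt{v+1}+\beta$ with half the squared error as loss. Give two equally weighted clients the single input–target pairs $(1,1)$ and $(-1,-1)$. Start from $\theta=0$, $\alpha=1$ and zero control variates.

If gradients flow through the local statistics, then $\theta$ cancels against the local mean and the normalized feature stays zero. So $\theta$ and $\alpha$ never move, although $\partial_\theta F=-1$ at every iterate. This is why we also treat the nested case.

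## 3 Convergence of DNNs with BN in Federated Learning

### 3.1 Assumptions for convergence analysis

The assumptions are needed only near the correct statistics, on

$$\mathcal N=\{(w,u):\|u-U(w)\|\le r_0\}.$$

We take $r_0=\infty$ for flat problems and $0<r_0<\infty$ for nested ones.

**Assumption 3.1 (Smoothness).** The gradient $\nabla F$ is $L$-Lipschitz, and $F(w_0)-\inf F\le\Delta$. The map $U$ is $M$-Lipschitz, and $\|G(w,u)-\nabla F(w)\|\le J\|u-U(w)\|$ on $\mathcal N$. Here $L,J,M>0$.

We put $M_0=\max\{M,L/J\}$. For points $x=(w,u)$, we use the distance

$$\operatorname{dist}(x,x')=\|w-w'\|+\|u-u'\|/M_0.$$

**Assumption 3.2 (Noise).** For each client and $x,x'\in\mathcal N$, the variances of $g(x;z)$ and $h(x;z)$ are at most $\sigma^2$ and $\sigma_s^2$. The variances of $g(x;z)-g(x';z)$ and $h(x;z)-h(x';z)$ are at most $\ell^2\operatorname{dist}(x,x')^2$ and $\ell_s^2\operatorname{dist}(x,x')^2$.

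The second condition is optional: the values $\ell=\infty$ and $\ell_s=\infty$ mean that it is not assumed. For flat problems, what remains is what the proofs of [16] use, with the variance bound on $g$ read at prescribed statistics. We drop their dissimilarity bounds and their condition $M^2J^2<L^2/3$.

**Assumption 3.3 (Coupling between layers, nested case only).** On $\mathcal N$, the map $H_2$ is $C$-Lipschitz in $u_1$. For $k=1,2$, the Jacobian $A_k=\partial_{u_k}H_k$ exists and satisfies

$$\|A_k(x)-A_k(x')\|\le L_A\operatorname{dist}(x,x'),\qquad \big\|(I-A_k(w,U(w)))^{-1}\big\|\le\kappa .$$

For a DNN, $A_2=A_1^\top$, so the only regularity required is Lipschitz continuity of first derivatives. We set $K=\kappa(1+2\kappa C)$ for nested problems and $K=1$ for flat ones.

### 3.2 Convergence theorem

Define $\sigma_u=JK\sigma_s$, $\ell_u=JK\ell_s$ and $L_u=\min\{L,JM\}$. For nested problems, also define

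$$\omega=\frac{L}{16KJM_0},\qquad r=\min\Big\{\frac{r_0}{10M_0},\frac{\omega}{5L_A}\Big\},\qquad \Gamma=m\Big(1+\frac{\nu m^2\sigma_s^2}{(\omega M_0r)^2}\Big).$$

None of these quantities depends on $\epsilon$.

**Theorem 3.1.** Under the assumptions of Section 3.1, let $0<\epsilon\le\min\{\sqrt{L\Delta},Jr_0\}$. BN-CHORD returns $\hat w$ with $\mathbb E\|\nabla F(\hat w)\|^2\le\epsilon^2$. It uses messages of size $\mathcal O(d+m)$ and at most $c(\mathcal R_1+\dots+\mathcal R_5)$ rounds, where $c$ is an absolute constant and

$$\begin{aligned}
\mathcal R_1&=\frac{L\Delta}{\epsilon^2}, &
\mathcal R_2&=\nu\min\Big\{\frac{L\Delta\sigma^2}{\epsilon^4},\frac{\ell\Delta\sigma}{\epsilon^3}\Big\},\\
\mathcal R_3&=\nu\min\Big\{\frac{L_u\Delta\sigma_u^2}{\epsilon^4},\frac{\ell_u\Delta\sigma_u}{\epsilon^3}\Big\},\quad &
\mathcal R_4&=\nu\,\frac{\sigma^2+\sigma_u^2}{\epsilon^2}.
\end{aligned}$$

For flat problems $\mathcal R_5=0$. For nested problems,

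$$\mathcal R_5=\Gamma\Big(1+\frac{\Delta}{r\epsilon}\Big)\log\frac{2mL\Delta}{\epsilon^2}+\log\Big(2+\frac{Jr_0}{\epsilon}\Big).$$

Suppose that calls also return unbiased estimates of $A_1,A_2$, with Frobenius variance at most $\sigma_A^2$, which clients may upload. Then $m$ can be replaced by $D$ in $\Gamma$ and $\mathcal R_5$, after adding $\nu\sigma_A^2/\omega^2$ to $\Gamma$.

The proof is in Appendix B. The term $\mathcal R_1$ is the cost of gradient descent without BN. The terms $\mathcal R_2$ and $\mathcal R_3$ account for noise in the gradients and in the statistics, and $\mathcal R_4$ is the cost of one accurate gradient. The number of layers enters explicitly only through $\mathcal R_5$, and $\mathcal R_5/\mathcal R_1\to0$ as $\epsilon\to0$.

**Corollary 3.1.** In the flat case with $P_i=1/N$ and $\ell=\ell_s=\infty$, any budget of $R\ge1$ rounds suffices for

$$\mathbb E\|\nabla F(\hat w)\|^2=\mathcal O\left(\frac{L\Delta}{R}+\sqrt{\frac{\Delta\,(L\sigma^2+\min\{L,JM\}J^2\sigma_s^2)}{NER}}+\frac{J^2\sigma_s^2}{NER}\right).$$

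*Proof.* Let $\epsilon^2$ be a large absolute multiple of the displayed sum. If $\epsilon^2\le L\Delta$, apply Theorem 3.1 and note that $\nu\sigma^2/\epsilon^2\le\mathcal R_2$. Otherwise return $w_0$, which satisfies $\|\nabla F(w_0)\|^2\le2L\Delta$. ∎

**Theorem 3.2.** There is an absolute constant $c'>0$ with the following property. Let $N\ge2$, $P_i=1/N$ and $\epsilon^2\le c'L\Delta$. Fix the constants of Section 3.1, leaving $d$ and $m$ free. Consider either the flat problems, or the nested problems with given $D\ge4$ and $\kappa\ge2$. Any randomized algorithm that guarantees $\mathbb E\|\nabla F(\hat w)\|^2\le\epsilon^2$ on the class needs

$$R\ge c'(\mathcal R_1+\mathcal R_2+\mathcal R_3+\mathcal R_4).$$

This holds even with unlimited messages and exact Jacobians $A_1,A_2$.

The proof is in Appendix C. The two theorems determine the minimax round complexity of flat problems. With Jacobian uploads, $\mathcal R_5$ is dimension-free, so they also determine it for nested problems once $\epsilon$ is small enough.

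## 4 The BN-CHORD algorithm

A model step of length $\epsilon/L$ moves the statistics by up to $M\epsilon/L$, while the gradient tolerates an error of $\epsilon/J$. It is therefore enough to shrink the error by a factor of about $L/(JM)$ after each step.

This factor does not depend on $\epsilon$. A Jacobian of fixed accuracy achieves it, and that Jacobian remains usable over a fixed distance $r$. The whole trajectory has length $\mathcal O(\Delta/\epsilon)$, so layer-by-layer work is needed at only $\mathcal O(1/\epsilon)$ of the $\Theta(1/\epsilon^2)$ steps.

**Calibration.** A calibration at $\bar w$ produces a vector $\bar u$ and matrices $\hat A_1,\hat A_2$, by the procedure of Lemma A.3. It is *valid* if

$$\|\bar u-U(\bar w)\|\le M_0r,\qquad\|\hat A_k-A_k(\bar w,U(\bar w))\|\le\omega\quad(k=1,2).$$

Let $\mathcal U_k$ be the closed ball of radius $2M_0r$ around $\bar u_k$, let $\Pi_k$ be the projection onto it, and let $\mathcal U=\mathcal U_1\times\mathcal U_2$. Put $Q_k=(I-\hat A_k)^{-1}$, or $Q_k=I$ if this inverse does not exist.

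**Correction.** To correct $u$ at $w$, the server first projects $u$ onto $\mathcal U$. Then, for $k=1$ followed by $k=2$, it obtains an estimate $\hat H_k$ of $H_k(w,u)$ at the current $u$ and sets

$$u_k\leftarrow\Pi_k\big[u_k+Q_k(\hat H_k-u_k)\big].\tag{1}$$

**Streams.** Let $\psi$ be $g$, $h_1$ or $h_2$. One round gives the average $\bar\psi(x)=\sum_i\frac{P_i}E\sum_{e=1}^E\psi(x;z_{i,e})$, or a difference $\bar\psi(x)-\bar\psi(x')$ on shared mini-batches.

A stream with parameters $(\varsigma,\lambda,a,\delta)$ answers requests $x_0,x_1,\dots$ with the SPIDER estimator. Its period is $q=\max\{1,\lceil\varsigma/(\lambda a)\rceil\}$.

- If $q$ divides $j$, it averages $\bar\psi(x_j)$ over $1+\lfloor\nu\varsigma^2/\delta^2\rfloor$ rounds.
- Otherwise, it averages $\bar\psi(x_j)-\bar\psi(x_{j-1})$ over $1+\lfloor\nu(q-1)\lambda^2a^2/\delta^2\rfloor$ rounds, and adds the result to its previous answer.

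For $\lambda=\infty$ we have $q=1$, and only plain averages are used.

**Algorithm 1 (BN-CHORD).** Set

$$\tau=\frac\epsilon{41},\quad\tau_s=\frac{\tau}{64JK},\quad\eta=\frac\tau L,\quad T=2\Big\lceil\frac{L\Delta}{\tau^2}\Big\rceil,\quad p=\Big\lceil\frac L{JM}\Big\rceil,$$

and $n_0=\max\{1,\lceil\log_4(JM_0r/\tau)\rceil\}$.

1. Calibrate at $w_0$ and set $u\leftarrow\bar u$.
2. For $i=1,\dots,n_0$, correct $u$ at $w_0$. Each $\hat H_k$ is a plain average over $1+\lfloor4^{i-n_0}\nu\sigma_s^2/\tau_s^2\rfloor$ rounds.
3. Open a stream for $g$ with parameters $(\sigma,\ell,\eta,\tau)$, and one for each $h_k$ with parameters $(\sigma_s,\ell_s,p\eta,\tau_s)$.
4. For $t=0,\dots,T-1$:
   - If $t$ is a positive multiple of $p$, first recalibrate at $w_t$ if $\|w_t-\bar w\|>r$, and then correct $u$ at $w_t$ using the streams.
   - Request $\hat g_t$ at $(w_t,u)$.
   - Set $w_{t+1}=w_t-\eta\hat g_t/\|\hat g_t\|$, with $0/0=0$.
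5. Return $\hat w=w_t$, with $t$ uniform among the $T/2$ indices of smallest $\|\hat g_t\|$.

For flat problems we skip the calibrations, start from $u=0$ and take $n_0=1$. A correction is then simply $u\leftarrow\hat H_1$.

The clients keep no state. If each round instead samples $n$ clients independently according to $P$, Theorem 3.1 holds with $\nu=1/n$ and the noise constants of a random client's reply. Indeed, each of the $n$ slots can be viewed as a client making one call.

## 5 Comparison of FL algorithms

Table 1 gives bounds on $\mathbb E\|\nabla F\|^2$ after $R$ rounds, for uniform weights and omitting initialization terms. Here $B$ and $\zeta$ measure client dissimilarity. The constant $c_D$ depends on the problem and on the number of levels.

| Algorithm | Setting | Convergence rate |
|---|---|---|
| FedAvg and SCAFFOLD, as analyzed in [16] | local statistics | $L\Delta/\sqrt R+B^2+\sigma^2$ |
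| BN-SCAFFOLD, option I [16] | flat, full passes over the data | $L\Delta/\sqrt R+\sigma^2$ |
| BN-SCAFFOLD, option II [16] | flat, $M^2J^2<L^2/3$ | $L\Delta/R+\sigma^2+J^2\sigma_s^2$ |
| Layer-by-layer synchronization, as in [20] | nested, no noise | $DL\Delta/R$ |
| FedMSA [18] | multi-level, Lipschitz samples | $c_D\big[(\zeta+E^{-1/2})/R+(NER)^{-2/3}\big]$ |
| BN-CHORD | flat | Corollary 3.1 |
| BN-CHORD | nested | $L\Delta/R+\mathcal O((NER)^{-1/2})+\tilde{\mathcal O}(R^{-2})$ |
| BN-CHORD | nested, $\ell,\ell_s<\infty$ | $L\Delta/R+\mathcal O((NER)^{-2/3})+\tilde{\mathcal O}(R^{-2})$ |

*Table 1. Convergence rates. The constants in the last two rows follow from Theorem 3.1.*

For a fixed batch size, the rates of [16] do not tend to zero, whereas ours do. Compared with the nested and multi-level methods, BN-CHORD removes the factor $D$ or $c_D$ from the $1/R$ term. FedMSA can still be faster when the clients are very similar.

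## 6 Conclusions and discussion

We determined the minimax round complexity of the model underlying BN-SCAFFOLD. We also showed that the same bound holds for nested forward and backward statistics, up to an additive $\mathcal O(\epsilon^{-1}\log(1/\epsilon))$ term. The constants $L$ and $K$ may themselves grow with depth, but Theorem 3.2 shows that the dependence on them is necessary.

**Limitations.** The results are theoretical. They concern a new algorithm, which needs the problem constants, and do not improve the guarantee of BN-SCAFFOLD itself. The remainder $\mathcal R_5$ can dominate at moderate accuracy, and the server stores $\mathcal O(m^2)$ numbers. As in [16], smoothness is assumed uniformly in $w$, which excludes ReLU networks on finite data. Finally, the lower bound is for the class of Definition 1 rather than a fixed architecture, and its term $\mathcal R_3$ uses instances where $m$ grows with $1/\epsilon$.

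## References

1. Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023. arXiv:1912.02365.
2. Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
3. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
4. F. Danieli et al. DeepPCR: Parallelizing sequential operations in neural networks. NeurIPS, 2023.
5. N. Doikov, E. M. Chayti, M. Jaggi. Second-order optimization with lazy Hessians. ICML, 2023.
6. C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
7. H. Gao. A doubly recursive stochastic compositional gradient descent method for federated multi-level compositional optimization. ICML, 2024.
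8. R. Guerraoui et al. Overcoming the challenges of batch normalization in federated learning. arXiv:2405.14670.
9. S. Ioffe, C. Szegedy. Batch normalization: Accelerating deep network training by reducing internal covariate shift. ICML, 2015.
10. W. Jiang, R. Yan, S. Yang, Y. Wan, L. Zhang, Z. Li. Optimal momentum methods for stochastic multilevel compositional optimization. arXiv:2610.01572.
11. S. P. Karimireddy et al. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML, 2020.
12. C. T. Kelley. *Iterative Methods for Linear and Nonlinear Equations*. SIAM, 1995.
13. X. Lian, J. Liu. Revisit batch normalization: New understanding and refinement via composition optimization. AISTATS, 2019.
14. A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
15. K. K. Patel, L. Wang, B. Woodworth, B. Bullins, N. Srebro. Towards optimal communication complexity in distributed non-convex optimization. NeurIPS, 2022.
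16. G. I. Quintana, L. Vancamberg, V. Jugnon, M. Mougeot, A. Desolneux. BN-SCAFFOLD: controlling the drift of Batch Normalization statistics in Federated Learning. arXiv:2410.03281.
17. Y. Song, C. Meng, R. Liao, S. Ermon. Accelerating feedforward computation via parallel nonlinear equation solving. ICML, 2021.
18. D. A. Tarzanagh, M. Li, P. Sharma, S. Oymak. Federated multi-sequence stochastic approximation with local hypergradient estimation. arXiv:2306.01648.
19. Z. Tovmasyan, S. Hanzely, E. Shulgin, P. Richtárik, S. U. Stich. SCAFFOLD under Hessian similarity: Sharp convergence rates. arXiv:2610.35663.
20. Y. Wang, Q. Shi, T.-H. Chang. Why batch normalization damage federated learning on non-IID data? arXiv:2301.02982.
21. J. Zhang, L. Xiao. Multilevel composite stochastic optimization via nested variance reduction. *SIAM J. Optim.*, 2021.

# Appendix

Appendix A analyzes the three components of the algorithm. Appendix B proves the upper bound and Appendix C the lower bound. We write $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$. From here on, $\mathcal O$ and $\Omega$ hide only absolute constants.

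## A Fundamental Lemmas used in the proofs

**Lemma A.1 (Streams).** Let $(\varsigma,\lambda)$ be the noise constants of $\psi$ in Assumption 3.2. Then $n$ requests cost at most

$$n+\frac{\nu\varsigma^2}{\delta^2}+\frac{2n\nu\varsigma\min\{\varsigma,\lambda a\}}{\delta^2}$$

rounds. Suppose that each request lies in $\mathcal N$ and is determined by the past, and that $\|\operatorname{dist}(x_j,x_{j-1})\|_{L^2}\le ba$ for all $j$. Then every answer has mean squared error at most $(1+b^2)\delta^2$.

*Proof.* There are at most $1+n/q$ restarts, and $\varsigma^2/q\le\varsigma\min\{\varsigma,\lambda a\}$. Other requests occur only if $\lambda a<\varsigma$, in which case $(q-1)\lambda^2a^2\le\varsigma\lambda a$. Summing gives the cost.

The error of an answer is a sum of martingale differences. The last restart contributes a second moment of at most $\delta^2$. Each of the at most $q-1$ later differences contributes at most $b^2\delta^2/(q-1)$. ∎

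**Lemma A.2 (One correction).** Let the calibration at $\bar w$ be valid, and let $\|w-\bar w\|\le r$. Then $U(w)\in\mathcal U$, and every point of $\mathcal U$ is within $r_0/2$ of $U(w)$. If a correction at $w$ maps $u$ to $u^+$ with estimation errors $\xi=(\xi_1,\xi_2)$, then

$$\|u^+-U(w)\|\le\vartheta\|u-U(w)\|+2K\|\xi\|,\qquad\vartheta=\frac{L}{4JM_0}\le\frac14.\tag{2}$$

For flat problems, (2) holds unconditionally.

*Proof.* In the flat case, $u^+-U(w)=\xi$. Consider the nested case, and write $U=U(w)$.

We have $\|U-\bar u\|\le2M_0r$, so $U\in\mathcal U$. Every $v\in\mathcal U$ satisfies $\|v-\bar u\|\le3M_0r$. Hence $\|v-U(\bar w)\|\le4M_0r$ and $\|v-U\|\le5M_0r\le r_0/2$. It follows that

$$\|A_k(w,v)-\hat A_k\|\le5L_Ar+\omega\le2\omega\qquad(v\in\mathcal U).\tag{3}$$

Since $\kappa\omega\le1/2$, the Neumann series gives $\|Q_k\|\le2\kappa$.

Projections do not increase the distance to $U$, so we may assume $u\in\mathcal U$. Before the projection in (1), the error equals

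$$u_k+Q_k(\hat H_k-u_k)-U_k=Q_k\big[\hat H_k-U_k-\hat A_k(u_k-U_k)\big].$$

Put $\alpha_k=4\kappa\omega\|u_k-U_k\|+2\kappa\|\xi_k\|$. We use $U_1=H_1(w,U_1)$ and integrate (3) along the segment from $U_1$ to $u_1$. This gives $\|u_1^+-U_1\|\le\alpha_1$.

For $k=2$, replacing $H_2(w,u_1^+,u_2)$ by $H_2(w,U_1,u_2)$ changes the bracket by at most $C\alpha_1$. The same integration gives $\|u_2^+-U_2\|\le\alpha_2+2\kappa C\alpha_1$. Therefore

$$\|u^+-U\|\le(1+2\kappa C)\|(\alpha_1,\alpha_2)\|\le4K\omega\|u-U\|+2K\|\xi\|,$$

and $4K\omega=\vartheta$. ∎

**Lemma A.3 (Calibration).** At any $\bar w$, one can compute in $\mathcal O(\Gamma\log(mT))$ rounds a calibration that is valid with probability at least $1-T^{-3}$. With Jacobian uploads, the substitutions of Theorem 3.1 apply.

*Proof.* Let $\beta=\omega M_0r/(4m)$.

*Robust estimates.* To estimate $H$ at a point of $\mathcal N$, form $n=\lceil8\log(3mT^3)\rceil$ independent averages, each over $1+\lfloor36\nu\sigma_s^2/\beta^2\rfloor$ rounds. Return one that is within $2\beta/3$ of more than half of them, or the first if there is none.

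By Chebyshev's inequality, each average has error at most $\beta/3$ with probability at least $3/4$. By Hoeffding's inequality, this holds for more than half of them, except with probability $e^{-n/8}\le1/(3mT^3)$. In that case the returned value has error at most $\beta$. We use $D+m+1\le3m$ such estimates.

*Stability.* For $\|\xi\|\le\omega M_0r/4$, let $u^\xi$ be the unique solution of the triangular system $u=H(\bar w,u)+\xi$. We claim that $\|u^\xi-U(\bar w)\|\le M_0r$.

Consider the correction at $\bar w$ with the exact calibration and the fixed errors $\xi$. It maps $\mathcal U$ continuously into itself, so it has a fixed point $v$ by Brouwer's theorem. By (2) and $K\omega\le1/16$,

$$\|v-U(\bar w)\|\le\tfrac83K\|\xi\|\le M_0r.$$

Thus $v$ is interior to $\mathcal U$, and the projections are inactive at $v$. Equation (1) then gives $v=H(\bar w,v)+\xi$, which proves the claim.

*The vector $\bar u$.* For $j=1,\dots,D$, set block $j$ of $\bar u$ to a robust estimate of block $j$ of $H(\bar w,\bar u)$. This uses only the earlier blocks.

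Suppose the earlier estimates succeeded, and let $\xi$ collect their errors, padded with zeros. Then $\|\xi\|\le\sqrt D\beta\le\omega M_0r/4$, and the earlier blocks of $\bar u$ equal those of $u^\xi$. The samples for block $j$ therefore coincide with samples at $(\bar w,u^\xi)\in\mathcal N$, so the variance bound applies. After the last block, the claim gives $\|\bar u-U(\bar w)\|\le M_0r$.

*The matrices.* Put $s=M_0r/\sqrt m$. Estimate $H(\bar w,\cdot)$ robustly at $\bar u$ and at the $m$ points obtained by adding $s$ to one coordinate. All these points lie in $\mathcal N$. Form $\hat A_k$ from the difference quotients.

Each column differs from that of $A_k(\bar w,\bar u)$ by at most $L_As/M_0+2\beta/s$. The Frobenius error is thus at most $L_Ar+\omega/2$. Moving from $\bar u$ to $U(\bar w)$ adds at most $L_Ar$, for a total below $\omega$.

With Jacobian uploads, take $\beta=\omega M_0r/(4D)$. Replace the difference quotients by robust estimates of the two matrices $A_k(\bar w,\bar u)$ to accuracy $\omega/2$. This uses $D+2\le3D$ estimates, so $m$ can also be replaced by $D$ in $n$. ∎

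## B Proof of Theorem 3.1

We first study an *ideal run*, in which each invalid calibration is replaced by the exact one. Its requests are still determined by the past. There are at most $T$ calibrations, so the ideal and actual runs coincide with probability at least $1-T^{-2}$.

**Step 1: the statistics.** Let $u^j$ be the statistics used for the gradient at time $jp$, and let $e_j=\|u^j-U(w_{jp})\|$.

In the $i$-th initial correction, $\|\xi\|_{L^2}\le\sqrt2\,2^{n_0-i}\tau_s$. Iterating (2) gives

$$\|e_0\|_{L^2}\le4^{-n_0}M_0r+4\sqrt2K\tau_s\le2\tau/J.$$

In the flat case, $\|e_0\|_{L^2}\le\tau_s$ directly.

We use three elementary bounds:

$$pM\le2M_0,\qquad(p-1)M\eta\le\tau/J,\qquad\tau/J\le M_0\eta.$$

In particular, $U$ moves by at most $2M_0\eta$ between corrections. Let $\xi^j$ be the estimation error in the correction at time $jp$. For $j\ge1$, (2) gives

$$e_j\le\frac{e_{j-1}}4+\frac{\tau}{2J}+2K\|\xi^j\|.\tag{4}$$

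Let $X=(J/\tau)\max_j\|e_j\|_{L^2}$. This number is finite. In the nested case $e_j\le r_0/2$, and in the flat case the error is a finite sum of terms with bounded variance.

Both requests of correction $j$ lie in $\mathcal N$. Their statistics are within $e_{j-1}+e_j+2M_0\eta$ of $U(w_{jp})$, a quantity with $L^2$ norm at most $(2X+2)M_0\eta$. So consecutive requests in either statistics stream are at $L^2$ distance at most

$$p\eta+2(2X+2)\eta+2\eta\le(7+4X)p\eta.$$

Lemma A.1, applied to both streams, yields $\|\xi^j\|_{L^2}\le2(7+4X)\tau_s$. Substituting into (4),

$$\frac J\tau\|e_j\|_{L^2}\le\frac X4+\frac12+\frac{7+4X}{16}\le\frac X2+1.$$

Hence $X\le\max\{2,X/2+1\}$, so $X\le2$.

**Step 2: the gradients.** For $j=\lfloor t/p\rfloor$, we have $\|u^j-U(w_t)\|\le e_j+\tau/J\le r_0$. So the gradient requests lie in $\mathcal N$, and

$$\|G(w_t,u^j)-\nabla F(w_t)\|_{L^2}\le3\tau.$$

Also $\|u^j-u^{j-1}\|_{L^2}\le6M_0\eta$, so consecutive gradient requests are at $L^2$ distance at most $7\eta$. By Lemma A.1, the error $\delta_t=\hat g_t-\nabla F(w_t)$ satisfies

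$$\|\delta_t\|_{L^2}\le(\sqrt{50}+3)\tau\le11\tau.$$

**Step 3: descent.** By smoothness,

$$F(w_{t+1})\le F(w_t)-\eta\|\hat g_t\|+\eta\|\delta_t\|+L\eta^2/2.$$

Let $\bar\delta=(\frac1T\sum_t\|\delta_t\|^2)^{1/2}$. Summing over $t$ and using $\Delta/(\eta T)\le\tau/2$ gives $\frac1T\sum_t\|\hat g_t\|\le\tau+\bar\delta$.

Each of the $T/2$ smallest values of $\|\hat g_t\|$ is therefore at most $2(\tau+\bar\delta)$. The root mean square of $\|\delta_t\|$ over those indices is at most $\sqrt2\,\bar\delta$. In the ideal run, this gives

$$\|\nabla F(\hat w)\|_{L^2}\le2\tau+(2+\sqrt2)\,11\tau\le40\tau.$$

In every run, $\|\nabla F(w_t)\|\le\sqrt{2L\Delta}+T\tau\le2T\tau$. The actual run therefore satisfies

$$\mathbb E\|\nabla F(\hat w)\|^2\le1600\tau^2+T^{-2}(2T\tau)^2\le\epsilon^2.$$

**Step 4: the rounds.** We have $T\le4L\Delta/\tau^2$ and $T\eta\le4\Delta/\tau$.

- By Lemma A.1, the gradient stream costs $\mathcal O(\mathcal R_1+\mathcal R_2+\mathcal R_4)$.
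- Each statistics stream receives $n\le T/p\le4L_u\Delta/\tau^2$ requests, and $np\eta\le4\Delta/\tau$. Since $\sigma_s/\tau_s=64\sigma_u/\tau$ and $\ell_s/\tau_s=64\ell_u/\tau$, it costs $\mathcal O(\mathcal R_1+\mathcal R_3+\mathcal R_4)$.
- The initial corrections cost $\mathcal O(n_0+\mathcal R_4)$, by a geometric sum.
- The iterates travel more than $r$ between calibrations, so there are at most $1+4\Delta/(r\tau)$ of them.

In the nested case, $n_0$ and the cost of the calibrations add up to $\mathcal O(\mathcal R_5)$ by Lemma A.3. In the flat case, $n_0=1$ and there are no calibrations. ∎

## C Proof of Theorem 3.2

We take $w_0=0$ and call $\phi(0)-\inf\phi$ the *gap* of $\phi$. We use two published results. Let $\Psi(t)=\exp(1-(2t-1)^{-2})$ for $t>1/2$ and $\Psi(t)=0$ otherwise. Let $\Phi(t)=\sqrt e\int_{-\infty}^te^{-s^2/2}ds$. With $y_0=1$, define

$$f_n(y)=\sum_{j=1}^n\big[\Psi(-y_{j-1})\Phi(-y_j)-\Psi(y_{j-1})\Phi(y_j)\big].$$

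We call the $j$-th summand *link $j$*. It has bounded first and second derivatives, and its gradient vanishes when $|y_{j-1}|\le1/2$.

**Fact 1** ([3]; [1, Lemma 2]). The gap of $f_n$ is at most $12n$, and $\|\nabla f_n\|_\infty\le23$. If $|y_n|<1$, there is a $j$ with $|y_j|\le1$ and $|\partial_jf_n(y)|>1$.

**Fact 2** ([1, Section 4]). There is an absolute $c_0\ge1$ such that, for all integers $n\ge4$ and all $\pi\in(0,1]$, some random function $\phi$ and unbiased gradient oracle have the following properties.

- The gap is at most $c_0n$, and $\nabla\phi$ is $c_0$-Lipschitz.
- The oracle has variance at most $c_0^2/\pi$ and is $(c_0/\sqrt\pi)$-Lipschitz in $L^2$.
- For any randomized algorithm making two-point calls, with probability at least $1/2$, all points in its first $(n-2)/(2\pi)$ calls satisfy $\|\nabla\phi\|\ge1/2$.

Put $a=4\epsilon$. *Scaling by $b$* means replacing $\phi$ by $(a^2/b)\phi(bw/a)$. This multiplies gradients by $a$, their Lipschitz constants by $b$, and the gap by $a^2/b$. If the unscaled gradient at the output has norm at least $1/2$ with probability at least $1/2$, then the scaled one has second moment at least $2\epsilon^2$. The algorithm then fails on some instance.

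### C.1 The term $\mathcal R_1$

Let $n=R+1$, $\Lambda=230\sqrt n$ and $\varrho(w)=w/\sqrt{1+\|w\|^2/\Lambda^2}$. Let $V=(v_1,\dots,v_n)$ be a uniformly random orthonormal frame in $\mathbb R^d$. Following [3], set

$$\phi(w)=f_n(y)+\|w\|^2/10,\qquad y=V^\top\varrho(w).$$

Odd clients receive the odd links, multiplied by $N/\lceil N/2\rceil$. Even clients receive the even links, multiplied by $N/\lfloor N/2\rfloor$. All clients receive the quadratic term. Gradients are exact and $h=0$.

The Jacobian of $\varrho$ is $(I-\varrho\varrho^\top/\Lambda^2)/\sqrt{1+\|w\|^2/\Lambda^2}$. It has norm at most $1$ and is $\mathcal O(1/\Lambda)$-Lipschitz. Any sum of distinct links has gradient norm $\mathcal O(\sqrt n)$ and a tridiagonal Hessian with bounded entries. So every local loss is $c_0$-smooth and the gap is at most $c_0n$, after enlarging $c_0$.

We check that $|y_n|<1$ implies $\|\nabla\phi(w)\|\ge1/2$. If $\|w\|>\Lambda/2$, then $\|\nabla\phi\|\ge23\sqrt n\,(1-2/\sqrt5)>1/2$. Otherwise, with $j$ from Fact 1,

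$$|\langle v_j,\nabla\phi\rangle|\ge\frac2{\sqrt5}\Big(1-\frac1{20}\Big)-\frac{\sqrt5}{10}>\frac12.$$

Now consider a truncated run, in which the answers of round $t$ omit all links beyond $t$. Take a client holding a link $j>t$. It does not hold link $j-1$, so its round-$t$ queries depend only on $v_1,\dots,v_{j-2}$ and the algorithm's randomness.

Given these, $v_{j-1}$ is uniform on the unit sphere of a space of dimension at least $d-n$. Since $\|\varrho\|\le\Lambda$, each such query has $|y_{j-1}|>1/2$ with probability at most $4\Lambda^2/(d-n)$. The same bound applies to $y_n$ at the output, which depends only on $v_1,\dots,v_R$.

There are at most $2NERn+1$ such events. For large $d$, none occurs with probability at least $1/2$. In that case the truncated and true runs coincide, and $\|\nabla\phi(\hat w)\|\ge1/2$.

Scaling by $L/c_0$ shows that the algorithm fails if $R+1\le L\Delta/(c_0a)^2$. For $c'$ small enough, this gives $R=\Omega(\mathcal R_1)$.

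### C.2 Two embeddings

Let $\phi$ be $L$-smooth with gap at most $\Delta$. Suppose $\nabla\phi(w)=Y(w)+\gamma w$, where $\gamma$ is known and $Y$ is $L'$-Lipschitz. Let $\hat Y(w;z)$ be an unbiased oracle for $Y$, with noise constants $(\sigma',\ell')$, shared by all clients.

*Through the gradient.* Take $h=0$ and $g=\hat Y+\gamma w$. The assumptions hold when

$$(L',\sigma',\ell')=(L,\sigma,\ell).\tag{5}$$

*Through the statistics.* In the flat case, take $K'=1$, $h=\hat Y/J$ and $g=Ju+\gamma w$.

In the nested case, put $\kappa'=\kappa-1$ and $K'=\max\{\kappa',C\kappa'^2\}$, so that $K'\ge K/10$. Use four blocks $u^{(1)},\dots,u^{(4)}$, the first two forming $u_1$, and set

$$h=\Big(\frac{\hat Y}{JK'},\ \kappa'u^{(1)},\ Cu^{(2)},\ \kappa'u^{(3)}\Big).$$

Any further blocks are zero. The Jacobians $A_k$ are known constants, and $\|(I-A_k)^{-1}\|\le1+\kappa'=\kappa$.

One block of $U$ equals $Y/J$, and the others are multiples of it by factors in $[0,1]$. Thus $U$ is $(2L'/J)$-Lipschitz. Let $g$ be $J$ times the corresponding block of $u$, plus $\gamma w$.

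In both the flat and the nested case, the assumptions hold when

$$(L',\sigma',\ell')=(L_u/2,\ JK'\sigma_s,\ JK'\ell_s).\tag{6}$$

Under either embedding, an $R$-round algorithm is a sequential algorithm with at most $NER$ two-point calls to $\hat Y$. We apply the next two arguments with (5) and with (6). We assume $\sigma'>0$, since otherwise the corresponding terms vanish.

### C.3 The term $\mathcal R_4$

In dimension one, take $\gamma=L$, $Y=\pm2\epsilon$, and additive Gaussian noise of variance $\sigma'^2$. The gap is $2\epsilon^2/L\le\Delta$. Each call contributes at most $8\epsilon^2/\sigma'^2$ to the Kullback–Leibler divergence between the two instances.

If $NER\le\sigma'^2/(16\epsilon^2)$, Pinsker's inequality bounds the total variation distance between the outputs by $1/2$. At every point, the two squared gradients sum to at least $8\epsilon^2$. The two risks then sum to at least $4\epsilon^2$, so the algorithm fails on one instance. Hence $NER=\Omega(\sigma'^2/\epsilon^2)$, and $R=\Omega(\mathcal R_4)$.

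### C.4 The terms $\mathcal R_2$ and $\mathcal R_3$

Take $\gamma=0$ and set

$$\pi=\Big(\frac{c_0a}{\sigma'}\Big)^2,\quad b=\min\Big\{\frac{L'}{c_0},\frac{\ell'a}{\sigma'}\Big\},\quad n=\Big\lfloor\frac{b\Delta}{c_0a^2}\Big\rfloor,\quad\Xi=\frac{b\Delta\sigma'^2}{\epsilon^4}.$$

Up to absolute constants, $\nu\Xi$ equals $\mathcal R_2$ under (5) and $\mathcal R_3$ under (6). It remains to show $NER=\Omega(\Xi)$.

If $\pi>1$, then $\Xi=\mathcal O(\mathcal R_1)$ and Section C.1 applies. If $n<8$, then $\Xi=\mathcal O(\sigma'^2/\epsilon^2)$ and Section C.3 applies.

Otherwise, scale the instance of Fact 2 by $b$. It is $L'$-smooth, has gap at most $\Delta$, and has noise constants at most $(\sigma',\ell')$. Counting the output as one more call, success requires $NER+1>(n-2)/(2\pi)$. Therefore $NER\ge n/(4\pi)=\Omega(\Xi)$.

Each of $\mathcal R_1,\dots,\mathcal R_4$ is thus $\mathcal O(R)$, which proves Theorem 3.2. ∎
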